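\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Regret Bound\\ for Distributed Mini-Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dekel, Gilad-Bachrach, Shamir and Xiao proved that online prediction with
smooth convex losses and stochastic inputs can be spread over a network
without changing the leading term of the serial regret bound. We give a short,
self-contained proof of their theorem, with the original assumptions and
constants, including the serial bound that supplies its rate. The idea is to
subtract the expected loss from the regularizer, in the analysis only. The
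resulting potential is still strongly convex, and the gradient noise is one of
its subgradients at the current predictor. One use of strong convexity per
round then bounds the serial regret on every input sequence.
\end{abstract}

\section{Introduction}

When requests arrive too quickly for one processor, a prediction service has
to divide them among several nodes. The nodes can pool what they learn, but
communication takes time, and new requests must be answered in the meantime.
It is natural to ask how much accuracy this costs.

In stochastic online prediction, the inputs $z_1,z_2,\ldots$ are independent
draws from one unknown distribution. A predictor $w_i$ is chosen from a closed
convex set $W\subseteq\reals^n$ before $z_i$ is revealed, and is charged
$f(w_i,z_i)$, where $f$ is convex in its first argument. Write
$F(w)=\E_z f(w,z)$, and let $w^\star$ minimize $F$ over $W$. The \emph{regret}
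after $m$ inputs is
\[
R(m)=\sum_{i=1}^m\bigl(f(w_i,z_i)-f(w^\star,z_i)\bigr).
\]
For smooth losses, a serial algorithm achieves
$\E[R(m)]\le 2D\sigma\sqrt m+O(1)$, where $\sigma^2$ bounds the variance of
the gradients and $D$ measures the distance to $w^\star$. Running it separately
on $k$ nodes multiplies the leading term by $\sqrt k$. The main theorem of
\citet[Theorem~4]{DGSX} shows that their \emph{distributed mini-batch} (DMB)
algorithm achieves $2D\sigma\sqrt m+o(\sqrt m)$ on any fixed network.

That result combines a brief reduction to the serial setting with a serial
bound in terms of the variance. Nearly all of the work lies in the serial bound.
Its standard proofs follow the displacement $w_{j+1}-w_j$. They make three
estimates, for the update, for the smooth function $F$ and for the noise, and
arrange for the three resulting multiples of $\norm{w_{j+1}-w_j}^2$ to cancel.
A conditioning argument then removes a remaining cross term.

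In this paper, we subtract $F$ from the regularizer before making any estimate.
This simplifies the proof in two ways:
\begin{itemize}
\item The three estimates are replaced by one, namely the lower bound on a
strongly convex function in terms of a subgradient. There are no displacement
terms to cancel, and no three-point lemma is needed.
\item The cross term never arises. The potential bounds the regret itself on
every input sequence, and probability enters the serial proof only through the
definition of $\sigma^2$.
\end{itemize}
For the reduction we keep the idea of \citet{DGSX} and only shorten the
accounting. Potential arguments for regularized leaders are also well known.
Our contribution is the choice of potential.

Section~\ref{sec:serial} proves the serial bound and Section~\ref{sec:dmb}
proves the distributed theorem. Together they form a complete proof that
relies on no cited result. Section~\ref{sec:related} compares it with earlier
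proofs, and Section~\ref{sec:conclusions} concludes. The appendices give
extensions to mirror descent, general norms and high-probability bounds.

\section{A Variance Bound for Serial Algorithms}
\label{sec:serial}

A serial algorithm observes $g_j=\nabla_w f(w_j,z_j)$ in round $j$. A
deterministic \emph{update rule} $\phi$ then computes $w_{j+1}\in W$ from the
gradients seen so far. We work under the assumptions of \citet{DGSX}. The norm
is Euclidean, $w^\star$ exists, $\nabla F(w)=\E_z\nabla_w f(w,z)$, and the
following hold:
\begin{itemize}
\item \emph{Smoothness.} Each $f(\cdot,z)$ is $L$-smooth, meaning that its
gradient is $L$-Lipschitz on $W$. The same is then true of $F$.
\item \emph{Bounded variance.}
$\E_z\norm{\nabla_w f(w,z)-\nabla F(w)}^2\le\sigma^2$ for all $w\in W$.
\end{itemize}

A function $\Phi:W\to\reals$ is \emph{$\beta$-strongly convex} if
$\Phi-\frac\beta2\norm{\cdot}^2$ is convex. By the Cauchy--Schwarz inequality,
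$\frac L2\norm{\cdot}^2-F$ has a monotone gradient on $W$, so it is convex.
Hence \emph{subtracting $F$ from an $(L+\beta)$-strongly convex function leaves
a $\beta$-strongly convex function.}

Subgradients are taken relative to $W$. Thus $q$ is a subgradient of $\Phi$ at
$v$ if, for all $u\in W$, the one-sided derivative of $\Phi$ at $v$ along $u-v$
is at least $\inner{q,u-v}$. Zero is a subgradient at a minimizer, even on the
boundary of $W$. If $\Phi$ is $\beta$-strongly convex with subgradient $q$ at
$v$, then the convex function $\Phi-\frac\beta2\norm{\cdot-v}^2$ lies above its
tangent at $v$, so for all $u\in W$,
\begin{equation}\label{eq:sc}
\Phi(u)\;\ge\;\Phi(v)+\inner{q,u-v}+\frac\beta2\norm{u-v}^2
\;\ge\;\Phi(v)-\frac{\norm{q}^2}{2\beta}.
\end{equation}

\subsection{Subtracting the Expected Loss}

We consider predictors of the form
\begin{equation}\label{eq:leader}
w_j=\argmin_{w\in W}\Bigl\{H_j(w)+\sum_{i<j}\inner{g_i,w}\Bigr\},
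\qquad j\ge1,
\end{equation}
where $H_1,H_2,\ldots$ are regularizers, and we put $H_0=0$. The following
statement is deterministic, and the vectors $g_j$ in it may be arbitrary.

\begin{theorem}\label{thm:path}
Let $F$ be $L$-smooth on $W$, and let $w_j$ satisfy~\eqref{eq:leader}. Suppose
that for each $j\ge1$, the function $H_j$ is $(L+\beta_j)$-strongly convex with
$\beta_j>0$, and $H_j(w_j)\ge H_{j-1}(w_j)$. Write $q_j=g_j-\nabla F(w_j)$.
Then for all $m\ge1$ and $u\in W$,
\[
\sum_{j=1}^m\inner{g_j,w_j-u}\;\le\;
F(w_1)-F(u)+H_m(u)+\sum_{j=1}^m\frac{\norm{q_j}^2}{2\beta_j}.
\]
\end{theorem}

\begin{proof}
Define the potential
\[
\Phi_j(w)=H_j(w)-F(w)+\sum_{i=1}^{j}\inner{g_i,w-w_i}.
\]
For $j\ge1$ it is $\beta_j$-strongly convex. Up to a constant, it is the
objective in~\eqref{eq:leader}, which is minimized at $w_j$, plus the function
$\inner{g_j,\cdot}-F$, whose gradient at $w_j$ is $q_j$. So $q_j$ is a
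subgradient of $\Phi_j$ at $w_j$. By~\eqref{eq:sc} and
$H_j(w_j)\ge H_{j-1}(w_j)$, every $w\in W$ satisfies
\[
\Phi_j(w)+\frac{\norm{q_j}^2}{2\beta_j}\;\ge\;\Phi_j(w_j)\;\ge\;\Phi_{j-1}(w_j).
\]
By induction,
$\Phi_m(u)+\sum_{j=1}^m\norm{q_j}^2/(2\beta_j)\ge\Phi_0(w_1)=-F(w_1)$.
This is the claimed inequality.
\end{proof}

\subsection{The Regret of Dual Averaging}

Let $h$ be continuous and $1$-strongly convex on $W$, normalized so that
$\min_W h=0$, and suppose that $h(w^\star)\le D^2$. The \emph{dual averaging}
rule \citep{Nesterov,Xiao} is~\eqref{eq:leader} with $H_j=\alpha_jh$. We use
the parameters of \citet{DGSX},\footnote{We take $D,\sigma>0$. If $\sigma=0$,
then $q_j=0$ almost surely, and the proofs apply with the noise terms omitted.
Our indexing follows Appendix~A of \citet{DGSX}. Their Section~2 uses
$\alpha_j$ to compute $w_{j+1}$, which amounts to
$\beta_j=(\sigma/D)\max\{j-1,1\}^{1/2}$. The proof covers this choice too,
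since $\sum_{j=1}^m\max\{j-1,1\}^{-1/2}\le2\sqrt m$.}
\begin{equation}\label{eq:param}
\alpha_j=L+\beta_j,\qquad \beta_j=(\sigma/D)\sqrt j .
\end{equation}

\begin{theorem}\label{thm:serial}
Dual averaging with the parameters~\eqref{eq:param} satisfies
\[
\E[R(m)]\le C+2D\sigma\sqrt m,
\qquad\text{where } C=F(w_1)-F(w^\star)+D^2L.
\]
If $\nabla F(w^\star)=0$, then $C\le2D^2L$.
\end{theorem}

\begin{proof}
Convexity of the losses gives $R(m)\le\sum_{j=1}^m\inner{g_j,w_j-w^\star}$.
Theorem~\ref{thm:path} applies because $h\ge0$ and $\alpha_j$ is nondecreasing.
Since $H_m(w^\star)\le\alpha_mD^2$, it yields
\begin{equation}\label{eq:pathregret}
R(m)\le C+D\sigma\sqrt m+\sum_{j=1}^m\frac{\norm{q_j}^2}{2\beta_j}.
\end{equation}
As $w_j$ is independent of $z_j$, we have $\E\norm{q_j}^2\le\sigma^2$. The last
sum therefore has expectation at most
$\frac12D\sigma\sum_{j=1}^m j^{-1/2}\le D\sigma\sqrt m$.

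If $\nabla F(w^\star)=0$, the convex function
$\frac L2\norm{\cdot-w^\star}^2-F$ is minimized at $w^\star$. Hence
$F(w_1)-F(w^\star)\le\frac L2\norm{w_1-w^\star}^2\le Lh(w^\star)\le D^2L$,
where the second step is~\eqref{eq:sc} for $h$ at its minimizer $w_1$.
\end{proof}

Projected gradient descent and mirror descent are also instances of
Theorem~\ref{thm:path}, and obey the same bound; see
Appendix~\ref{app:mirror}.

\section{The Regret of Distributed Mini-Batches}
\label{sec:dmb}

Now let $k$ nodes share the input stream. They can sum one vector per node and
deliver the result to every node. This operation runs in the background, and
the system receives $\mu$ further inputs before it finishes.

\subsection{The Algorithm and Its Bound}

Fix a batch size $b$, and assume as in \citet{DGSX} that $b$ and $\mu$ are
multiples of $k$. The DMB algorithm cuts the stream into batches of $b+\mu$
inputs and treats batch $j$ as follows.
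\begin{enumerate}
\item The nodes answer the first $b$ inputs with a common predictor $w_j$, and
accumulate the gradients of these losses at $w_j$.
\item They sum the $b$ gradients over the network. Meanwhile they answer the
other $\mu$ inputs with $w_j$, without collecting gradients.
\item Each node passes the average of the $b$ gradients to $\phi$ and obtains
$w_{j+1}$.
\end{enumerate}
Every input counts towards the regret.

We say that $\phi$ has the \emph{serial regret bound} $\psi$ if its expected
regret over $r$ rounds is at most $\psi(s^2,r)$ whenever the assumptions of
Section~\ref{sec:serial} hold with variance bound $s^2$ and its parameters are
set for that bound. Here $W$, $L$ and $F$ are held fixed. By
Theorem~\ref{thm:serial}, dual averaging has $\psi(s^2,r)=C+2Ds\sqrt r$. In the
DMB algorithm, the parameters are set for $s^2=\sigma^2/b$.

\begin{theorem}[{\citealp[Theorem~4]{DGSX}}]\label{thm:main}
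Suppose that the losses are convex and $L$-smooth, with gradient variance at
most $\sigma^2$ on $W$. For any update rule with serial regret bound $\psi$,
the DMB algorithm satisfies
\begin{equation}\label{eq:blackbox}
\E[R(m)]\le(b+\mu)\,
\psi\left(\frac{\sigma^2}{b},\left\lceil\frac{m}{b+\mu}\right\rceil\right).
\end{equation}
When $\psi(s^2,r)=2D^2L+2Ds\sqrt r$, the choice $b=m^{1/3}$ gives
\begin{equation}\label{eq:explicit}
\E[R(m)]\le2D\sigma\sqrt m+2Dm^{1/3}(LD+\sigma\sqrt\mu)+2D\sigma m^{1/6}
+2D\sigma\mu m^{-1/6}+2\mu D^2L,
\end{equation}
and every choice $b=m^\rho$ with $0<\rho<1/2$ gives
$\E[R(m)]\le2D\sigma\sqrt m+o(\sqrt m)$.
\end{theorem}

As in the original statement, $m^{1/3}$ and $m^\rho$ are treated as admissible
batch sizes. Inequality~\eqref{eq:anyb} below holds for every admissible $b$,
so rounding does not affect the asymptotic claim.

\begin{proof}
Put $c=b+\mu$, $r=\lceil m/c\rceil$ and $\Delta_j=\E F(w_j)-F(w^\star)\ge0$.
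The predictors $w_j$ are exactly those of the serial algorithm whose $j$th loss
is the average of the first $b$ losses of batch $j$. This average is convex and
$L$-smooth, and has mean $F$. Its gradient variance is at most $\sigma^2/b$,
because the variances of independent vectors add.

Since $w_j$ is independent of batch $j$, its expected regret on any one input
of that batch is $\Delta_j$, and so is its expected regret on the averaged
loss. The first $m$ inputs lie in $r$ batches of size $c$. Hence
\[
\E[R(m)]\le c\sum_{j=1}^r\Delta_j\le c\,\psi(\sigma^2/b,r),
\]
which is~\eqref{eq:blackbox}. If $\psi(s^2,r)=A+2Ds\sqrt r$ for a constant $A$,
then $cr\le m+c$ gives
\begin{equation}\label{eq:anyb}
\E[R(m)]\le cA+2D\sigma\sqrt{m+\frac{\mu m}{b}+\frac{c^2}{b}}
\le cA+2D\sigma\left(\sqrt m+\sqrt{\frac{\mu m}{b}}+\frac{b+\mu}{\sqrt b}\right).
\end{equation}
With $A=2D^2L$ and $b=m^{1/3}$, this is~\eqref{eq:explicit}. With $b=m^\rho$,
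the terms other than $2D\sigma\sqrt m$ are
$O(m^\rho+m^{(1-\rho)/2})=o(\sqrt m)$.
\end{proof}

Taking $A=C$ from Theorem~\ref{thm:serial} shows that distributed dual
averaging attains $2D\sigma\sqrt m+o(\sqrt m)$, whether or not
$\nabla F(w^\star)$ vanishes.

\subsection{A Smaller Batch Size}

The last step in~\eqref{eq:anyb} reproduces the published bound, but it can be
sharpened. By the inequality of arithmetic and geometric means, the first
square root in~\eqref{eq:anyb} is
\[
\sqrt{m\Bigl(1+\frac\mu b\Bigr)\Bigl(1+\frac cm\Bigr)}
\le\sqrt m\,\Bigl(1+\frac{\mu}{2b}+\frac{c}{2m}\Bigr).
\]
For a fixed network, $b=\Theta(m^{1/4})$ therefore gives
$\E[R(m)]\le2D\sigma\sqrt m+O(m^{1/4})$. The corresponding remainder
in~\eqref{eq:explicit} is $O(m^{1/3})$.

\section{Related Work}
\label{sec:related}

The DMB algorithm, Theorem~\ref{thm:main} and the reduction to averaged losses
are due to \citet{DGSX}. Theorems~\ref{thm:serial} and~\ref{thm:mirror} recover
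the serial bounds in their Section~2, which build on \citet{JNT}, \citet{Lan}
and \citet{Xiao}.

The simplest earlier proofs we know that need smoothness only on $W$, and allow
$\nabla F(w^\star)\ne0$, are those of \citet[Section~6.2]{Bubeck}, for mirror
descent with a constant step, and \citet{JGS}, for both families of update
rules. Like the original proof, they have four ingredients:
\begin{enumerate}
\item an optimality inequality for the update, which retains a negative
displacement term;
\item the quadratic upper bound on $F(w_{j+1})$ around $w_j$;
\item Young's inequality for $\inner{q_j,w_j-w_{j+1}}$;
\item a conditioning argument for the cross term $\inner{q_j,w^\star-w_j}$.
\end{enumerate}
Here a single application of~\eqref{eq:sc} does the work of the first three,
and the fourth is absent. The analysis of \citet{JGS} is the closest to ours.
It passes through a regret decomposition and a separate theorem on the
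``forward regret'' $\sum_j\inner{g_j,w_{j+1}-u}$. Both are deterministic, and
an inequality like Theorem~\ref{thm:path} can be assembled from them. We
therefore claim the shorter derivation as new, rather than the inequality.

With $F=0$ and $L=0$, our induction is the usual analysis of
follow-the-regularized-leader. It descends from the be-the-leader argument
\citep{KV}, in the sharp form given by \citet{McMahan}. Appendix~\ref{app:mirror}
uses McMahan's idea of writing mirror descent as a regularized leader.
Expressing smoothness as convexity of $Lh-F$ is the basis of relative
smoothness \citep{BBT,LFN}.

Optimistic online learning \citep{RS} explains why the subtraction works. An
optimistic algorithm adds a guess of the next gradient to its objective, and
pays for the error in the guess. The point $w_j$ in~\eqref{eq:leader} also
minimizes
\[
(H_j-F)(w)+\Bigl\langle\nabla F(w_j)+\sum_{i<j}g_i,\;w\Bigr\rangle .
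\]
So ordinary dual averaging is already optimistic for the regularizer $H_j-F$,
and its guess is the conditional mean of $g_j$. It need not know $F$, because
the two occurrences of $F$ cancel in the optimality condition. \citet{SHEG}
obtain variance bounds in a more general input model by running an explicitly
optimistic algorithm.

Another short route uses the co-coercivity of smooth convex functions.
\citet{GHU} use it to bound the regret on every sequence in terms of the
squared gradient norms at the comparator. In its basic form, that argument
needs convexity and smoothness beyond $W$, and its second moments equal
variances only when $\nabla F(w^\star)=0$. The first bound in
Theorem~\ref{thm:serial} needs neither condition.

\section{Conclusions and Open Questions}
\label{sec:conclusions}

The variance bound behind distributed mini-batching follows from the ordinary
regularized-leader induction, once the expected loss has been subtracted from
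the regularizer. This also explains the parameter $\alpha_j=L+\beta_j$: the
term $L$ pays for the subtraction, and $\beta_j$ is the curvature left to
absorb the noise.

Theorem~\ref{thm:path} holds for arbitrary gradients and any $L$-smooth
reference function $F$. The distributed reduction still needs stochastic
inputs, both to reduce the variance and to account for the inputs whose
gradients are dropped. It would be interesting to know how far this assumption
can be weakened while keeping the leading constant.

\appendix

\section{General Norms and Mirror Descent}
\label{app:mirror}

Theorems~\ref{thm:path} and~\ref{thm:serial} hold for any norm, with gradients
and noise measured in the dual norm $\norm{\cdot}_*$. In this setting,
$\beta$-strong convexity of $\Phi$ means that
\[
t\mapsto\Phi\bigl(v+t(u-v)\bigr)-\tfrac\beta2t^2\norm{u-v}^2
\]
is convex on $[0,1]$ for all $u,v\in W$. The derivative of
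$t\mapsto F(v+t(u-v))$ is $L\norm{u-v}^2$-Lipschitz, so subtracting $F$ again
lowers the modulus by at most $L$. Inequality~\eqref{eq:sc} holds with
$\norm{q}_*$, because $\inner{q,u-v}\ge-\norm{q}_*\norm{u-v}$. The proofs are
otherwise unchanged, with the estimate of $C$ made along the segment from
$w^\star$ to $w_1$.

Now let $h$ be differentiable and $1$-strongly convex, and let
$d(u,v)=h(u)-h(v)-\inner{\nabla h(v),u-v}$. Starting from any $w_1\in W$,
\emph{mirror descent} sets
\begin{equation}\label{eq:md}
w_{j+1}=\argmin_{w\in W}\bigl\{\inner{g_j,w}+\alpha_jd(w,w_j)\bigr\}.
\end{equation}
For $h=\frac12\norm{\cdot}_2^2$ this is projected gradient descent with step
$1/\alpha_j$.

\begin{theorem}\label{thm:mirror}
If $d(u,v)\le D^2$ for all $u,v\in W$, then both conclusions of
Theorem~\ref{thm:serial} hold for mirror descent with the
parameters~\eqref{eq:param}.
\end{theorem}

\begin{proof}
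Take $H_j(w)=\alpha_jd(w,w_j)-\sum_{i<j}\inner{g_i,w}+\kappa_j$, choosing the
constant $\kappa_j$ so that $H_j(w_j)=H_{j-1}(w_j)$. The hypotheses of
Theorem~\ref{thm:path} then hold by construction, and
$H_1=\alpha_1d(\cdot,w_1)$. Let
$p_j=g_j+\alpha_j(\nabla h(w_{j+1})-\nabla h(w_j))$. We have
\[
H_{j+1}(u)-H_j(u)=(\alpha_{j+1}-\alpha_j)\,d(u,w_{j+1})-\inner{p_j,u-w_{j+1}},
\]
since both sides vanish at $u=w_{j+1}$ and have the same gradient in $u$. The
last inner product is nonnegative on $W$, because $p_j$ is the gradient of the
objective in~\eqref{eq:md} at its minimizer. Summing gives
$H_m(w^\star)\le\alpha_mD^2$. Also
$\frac12\norm{w_1-w^\star}^2\le d(w^\star,w_1)\le D^2$. With these two bounds,
the proof of Theorem~\ref{thm:serial} applies.
\end{proof}

\section{A High-Probability Serial Bound}
\label{app:highprob}

Because~\eqref{eq:pathregret} holds for every input sequence, a tail bound
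requires concentration of only one sum.

\begin{theorem}
In the setting of Theorem~\ref{thm:serial} or~\ref{thm:mirror}, suppose also
that $\norm{\nabla_wf(w,z)-\nabla F(w)}_*\le G$ for all $w\in W$ and all $z$.
For each $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(m)\le C+2D\sigma\sqrt m
+\frac{G^2D}{\sigma}\sqrt{\frac{(1+\ln m)\ln(1/\delta)}{8}} .
\]
\end{theorem}

For comparison, the serial tail bound in Appendix~B of \citet{DGSX} exceeds the
expected regret bound by terms of order $\sqrt{m\ln(1/\delta)}$.

\begin{proof}
The Hoeffding--Azuma inequality \citep{Hoeffding,Azuma} states that if
$X_j\in[0,c_j]$ is an adapted sequence and the $c_j$ are constants, then with
probability at least $1-\delta$,
\[
\sum_{j=1}^m\bigl(X_j-\E[X_j\mid\text{past}]\bigr)
\le\Bigl(\tfrac12\ln(1/\delta)\sum_{j=1}^mc_j^2\Bigr)^{1/2}.
\]
Apply it with $X_j=\norm{q_j}_*^2/(2\beta_j)$ and $c_j=G^2D/(2\sigma\sqrt j)$.
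The conditional means sum to at most $D\sigma\sqrt m$, and
$\sum_{j=1}^m1/j\le1+\ln m$. Substituting in~\eqref{eq:pathregret} gives the
claim.
\end{proof}

\end{document}
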